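# An Elementary Convergence Proof for Two Penalized Descent Methods for Strictly ∇-Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bigi and Passacantando proved the convergence of two descent methods for equilibrium problems that linearize the constraints and penalize their violation. We give a short, self-contained proof of their descent theorem and of both convergence theorems. The assumptions are theirs: the feasible set is bounded and is given by $C^2$ convex inequalities with a Slater point, and the bifunction is $C^1$, convex in its second argument and strictly ∇-monotone on a bounded polyhedron containing that set. The proof needs no generalized gradients, no Lipschitz continuity of the gap function, no closedness of the multiplier map and no exact penalty theory. It also shows that the two rules for updating the penalization parameter are equivalent.

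**Keywords:** *Equilibrium problem, gap function, linearized constraints, penalty parameter, line search*

## 1 Introduction

Equilibrium problems include optimization problems, variational inequalities and Nash games, and a common way to solve them is to drive a gap function to zero (see [1] and the survey [2]). The usual gap functions are evaluated by minimizing over the whole feasible set, as they still are in the recent method of [3]. Taji and Fukushima [4] linearized the constraints of this inner problem for variational inequalities, and Bigi and Passacantando [5] did so for equilibrium problems. The inner problem becomes cheaper, but the gap function may be nonsmooth and the iterates may leave the feasible set.

In [6] Bigi and Passacantando proposed two methods that minimize a penalized version of this gap function. For smooth data, a bounded convex feasible set with a Slater point and a strictly ∇-monotone bifunction, they proved a descent property (Theorem 3.1) and showed that all cluster points of either method are solutions (Theorems 3.2 and 3.3). Their proof, the only one known to us, draws on the sensitivity analysis of [5], Clarke's calculus [7], properties of multipliers from [8, 9] and, for the second method, the exact penalty theory of [10].

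This paper proves the three theorems, under the same assumptions and for the same algorithms, from elementary analysis and the Karush–Kuhn–Tucker conditions for affine constraints. Two observations shorten the argument.

First, the penalty update is needed only to make a certain *continuous* function, the margin, non-negative. Away from solutions, a non-negative margin yields both descent and positivity of the penalized gap function. So no limits of multipliers are taken, no exactness theorem is needed, and the two methods can be treated together.

Second, the line search test contains only continuous functions. A step size that passes it strictly at a cluster point therefore passes it at all nearby iterates, and vanishing step sizes never have to be analysed. This way of treating a line search is classical and goes back at least to Polak [11].

Section 2 fixes the setting and proves two lemmas. Section 3 proves the descent and convergence theorems. Section 4 compares the argument with the original one.

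## 2 Preliminaries

The problem under study is

$$\text{find } x^*\in C \quad\text{such that}\quad f(x^*,y)\ge 0\qquad \forall\, y\in C, \tag{EP}$$

where $C=\{x\in\mathbb R^n : c_i(x)\le 0,\ i=1,\dots,m\}$. The standing assumptions are those of [6].

- Each $c_i:\mathbb R^n\to\mathbb R$ is convex and $C^2$, some point $\hat x$ satisfies $\sigma:=-\max_i c_i(\hat x)>0$, and $C$ lies in a bounded polyhedron $D$.
- The function $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is $C^1$. For $x\in D$, $f(x,\cdot)$ is convex and $f(x,x)=0$.
- An auxiliary $C^1$ function $h:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is given. For $x,y\in D$, $h(x,\cdot)$ is strictly convex, $h(x,y)\ge h(x,x)=0$, $\nabla_y h(x,x)=0$ and $\langle\nabla_x h(x,y)+\nabla_y h(x,y),y-x\rangle\ge0$.

The results of Section 3 also require $f$ to be strictly ∇-monotone on $D$:

$$\langle\nabla_x f(x,y)+\nabla_y f(x,y),\,y-x\rangle>0\qquad\forall\,x,y\in D,\ x\ne y. \tag{1}$$

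Fix $\alpha>0$ and $p\in[1,\infty]$, let $q$ be the conjugate exponent of $p$, and put $F=f+\alpha h$. If $f$ satisfies (1), so does $F$. The linearized constraints are

$$\ell_i(x,w)=c_i(x)+\langle\nabla c_i(x),w-x\rangle .$$

In vector notation, $\ell(x,x)=c(x)$, and convexity gives $\ell(x,w)\le c(w)$. Hence the compact polyhedron $P(x)=\{w\in D:\ell(x,w)\le0\}$ contains $C$ for every $x\in\mathbb R^n$.

The gap function of [5], the constraint violation and the penalized gap function with parameter $\varepsilon>0$ are

$$\varphi(x)=-\min_{w\in P(x)}F(x,w),\qquad v(x)=\|c^+(x)\|_p,\qquad \psi_\varepsilon(x)=\varphi(x)+\frac{v(x)}{\varepsilon}.$$

Here and below, $c^+$ and $\ell^+$ denote componentwise positive parts. Let $y(x)$ be a point at which the minimum is attained. It is unique for $x\in D$ by strict convexity, and for $x\notin D$ any choice will do. Set

$$d(x)=y(x)-x,\qquad g(x)=\nabla_yF(x,y(x)).$$

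A *multiplier at* $x\in D$ is a vector $\lambda\in\mathbb R^m_+$ such that

$$\langle\lambda,\ell(x,y(x))\rangle=0,\qquad \Big\langle g(x)+\sum_{i=1}^m\lambda_i\nabla c_i(x),\,w-y(x)\Big\rangle\ge0\quad\forall\,w\in D. \tag{2}$$

These are the Karush–Kuhn–Tucker conditions of the inner problem. Such conditions hold at every minimizer of a differentiable function under finitely many affine inequalities, so a multiplier exists. The inequality in (2) allows the constraints defining $D$ to be active, and it includes the equation used in [6] as a special case. Following [6], we put $\lambda_i^+=\lambda_i$ if $c_i(x)>0$ and $\lambda_i^+=0$ otherwise.

Finally, fix a compact neighbourhood $U$ of $D$ and let

$$K=\frac{\operatorname{diam}D}{\sigma}\,\max_{U\times D}\|\nabla_yF\|_2 .$$

The first lemma comes from three substitutions into one inequality. Its part a) is the familiar bound provided by a Slater point (compare [8]).

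**Lemma 2.1** *Let $\lambda$ be a multiplier at $x\in D$. Then*

*a) $\|\lambda^+\|_q\le\|\lambda\|_1\le K$;*

*b) $\langle g(x),d(x)\rangle\le\|\lambda^+\|_q\,v(x)$;*

*c) if $d(x)=0$, then $x$ solves (EP).*

**Proof.** For every $w\in D$, conditions (2) give

$$\langle g(x),y(x)-w\rangle\le\langle\lambda,\ell(x,w)-\ell(x,y(x))\rangle=\langle\lambda,\ell(x,w)\rangle\le\langle\lambda,c(w)\rangle. \tag{3}$$

a) For $w=\hat x$, the left side of (3) is at least $-\sigma K$ and the right side is at most $-\sigma\|\lambda\|_1$.

b) Take $w=x$ and use $\langle\lambda,c(x)\rangle\le\langle\lambda^+,c^+(x)\rangle\le\|\lambda^+\|_q\,v(x)$.

c) If $y(x)=x$, then $c(x)=\ell(x,x)\le0$ and $g(x)=\nabla_yf(x,x)$. For $w\in C$, convexity and (3) give $f(x,w)\ge\langle g(x),w-x\rangle\ge0$. □

The second lemma controls the dependence of $P(x)$ on $x$. Its device, restoring feasibility by moving towards the Slater point, is the one behind Robinson's error bound [12].

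**Lemma 2.2** *a) For all $z\in U$ and $w\in D$,*

$$-\varphi(z)\le F(z,w)+K\,\|\ell^+(z,w)\|_\infty .$$

*b) If $x\in D$, then $y(z)\to y(x)$ as $z\to x$ in $\mathbb R^n$.*

**Proof.** a) Put $\eta=\|\ell^+(z,w)\|_\infty$, $\theta=\eta/(\eta+\sigma)$ and $w'=(1-\theta)w+\theta\hat x\in D$. Since $\ell_i(z,\cdot)$ is affine, $\ell_i(z,w')\le(1-\theta)\eta-\theta\sigma=0$. Thus $w'\in P(z)$, and

$$-\varphi(z)\le F(z,w')\le F(z,w)+\theta\sigma K\le F(z,w)+K\eta .$$

b) As $D$ is compact, it suffices to show that $z^k\to x$ and $y(z^k)\to u$ imply $u=y(x)$. Continuity of $\ell$ gives $u\in P(x)$ and $\ell^+(z^k,y(x))\to0$. Apply a) with $z=z^k$ and $w=y(x)$, and pass to the limit to get $F(x,u)\le F(x,y(x))$. The minimizer is unique, so $u=y(x)$. □

## 3 Descent methods

Define the *margin* at $x\in D$ by

$$\mu_\varepsilon(x)=\frac{v(x)}{\varepsilon}-\langle g(x),d(x)\rangle .$$

By Lemma 2.2 b), the functions $d$, $\psi_\varepsilon$ and $\mu_\varepsilon$ are continuous on $D$.

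The next theorem shows that the margin bounds both the value and the slope of $\psi_\varepsilon$. To recover [6, Theorem 3.1] in full, we measure the slope by

$$\psi_\varepsilon^\circ(x;d)=\limsup_{z\to x,\ t\downarrow0}\frac{\psi_\varepsilon(z+td)-\psi_\varepsilon(z)}{t}.$$

Nothing about this quantity is used beyond its definition, and the convergence proof needs only the quotients with $z=x$.

**Theorem 3.1** *Assume (1). Let $\varepsilon>0$ and let $x\in D$ satisfy $d(x)\neq0$, as is the case whenever $x$ does not solve (EP). Then*

$$\psi_\varepsilon(x)>\mu_\varepsilon(x)\qquad\text{and}\qquad\psi_\varepsilon^\circ(x;d(x))<-\mu_\varepsilon(x). \tag{4}$$

*If moreover $1/\varepsilon\ge\|\lambda^+\|_q$ for some multiplier $\lambda$ at $x$, then $\mu_\varepsilon(x)\ge0$, and hence $\psi_\varepsilon(x)>0$ and $\psi_\varepsilon^\circ(x;d(x))<0$.*

**Proof.** In view of Lemma 2.1 b) and c), only (4) needs proof. Write $y,d,g$ for $y(x),d(x),g(x)$. Since $F(x,\cdot)$ is strictly convex and $x\ne y$,

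$$0=F(x,x)>F(x,y)+\langle g,x-y\rangle=-\varphi(x)-\langle g,d\rangle .$$

Adding $\psi_\varepsilon(x)$ gives the first inequality in (4).

Now let $z\to x$ and $t\downarrow0$, and let $o(t)$ denote terms whose quotient by $t$ vanishes in this joint limit. Put $z'=z+td$ and $u=y(z')$, so that $u\to y$ by Lemma 2.2 b). The functions $F$, $\ell_i$ and $c_i$ are $C^1$, and $\nabla_x\ell_i(x,y)=\nabla^2c_i(x)\,d$. The ordinary mean value theorem on the segment $[z,z']$ therefore gives

$$\begin{aligned}
F(z,u)&=F(z',u)-t\langle\nabla_xF(x,y),d\rangle+o(t),\\
\ell_i(z,u)&=\ell_i(z',u)-t\langle\nabla^2c_i(x)\,d,d\rangle+o(t)\ \le\ o(t),\\
c_i(z')&=c_i(z)+t\langle\nabla c_i(x),d\rangle+o(t)\ \le\ (1-t)\,c_i(z)+o(t).
\end{aligned}$$

The inequality in the second line holds because $u\in P(z')$ and $c_i$ is convex. The one in the third line holds because $y\in P(x)$ gives $\langle\nabla c_i(x),d\rangle\le-c_i(x)$, while $c_i(z)\to c_i(x)$.

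Insert the first two lines into Lemma 2.2 a) with $w=u$. Since $F(z',u)=-\varphi(z')$, we get

$$\varphi(z')-\varphi(z)\le-t\langle\nabla_xF(x,y),d\rangle+o(t). \tag{5}$$

Taking positive parts and $p$-norms in the third line, we get

$$v(z')-v(z)\le-t\,v(z)+o(t)=-t\,v(x)+o(t). \tag{6}$$

By (5), (6) and condition (1) for $F$,

$$\psi_\varepsilon^\circ(x;d)\le-\langle\nabla_xF(x,y),d\rangle-\frac{v(x)}{\varepsilon}<\langle g,d\rangle-\frac{v(x)}{\varepsilon}=-\mu_\varepsilon(x).\qquad\square$$

Choosing $w=y(x)$ below, we obtain [6, Corollary 3.1] at once.

**Corollary 3.1** *Assume (1), and let $1/\varepsilon\ge\|\lambda^+\|_q$ for all multipliers at all points of $D$ (for instance, let $1/\varepsilon\ge K$). If $x\in D$ satisfies $\psi_\varepsilon^\circ(x;w-x)\ge0$ for all $w\in D$, then $x$ solves (EP).*

The two methods of [6] can be stated together. Given $\delta>0$, put

$$R_\varepsilon(x)=\begin{cases}\|d(x)\|_2&\text{for Algorithm 1,}\\ \psi_\varepsilon(x)+\delta\,v(x)&\text{for Algorithm 2.}\end{cases}$$

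In both cases $R_\varepsilon$ is continuous on $D$.

**Algorithms 1 and 2** ([6])

(0) Take positive numbers $\rho_j\downarrow0$, constants $\beta,\gamma\in(0,1)$ and a point $x^0\in D$. Start with $j=k=0$ and $\varepsilon=\rho_0$.

(1) Find $d^k=d(x^k)$ and any multiplier $\lambda^k$ at $x^k$.

(2) Stop if $d^k=0$.

(3) As long as $1/\varepsilon<\|(\lambda^k)^+\|_q$ or, in Algorithm 2 only, $\psi_\varepsilon(x^k)\le0$, increase $j$ by one and put $\varepsilon=\rho_j$.

(4) Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\psi_\varepsilon(x^k+t\,d^k)-\psi_\varepsilon(x^k)\le-\beta\,t^2R_\varepsilon(x^k).$$

Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

The following statement contains Theorems 3.2 and 3.3 of [6].

**Theorem 3.2** *Assume (1). In each of the two algorithms, Steps 3 and 4 always terminate and $\varepsilon$ changes only finitely often. If the algorithm stops, its last iterate solves (EP). Otherwise every cluster point of $\{x^k\}$ solves (EP).*

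**Proof.** The iterates remain in $D$ by convexity, and Lemma 2.1 c) settles the case in which the algorithm stops.

*Penalty update.* At Step 3 we have $d^k\ne0$, so Theorem 3.1 gives

$$1/\varepsilon\ge\|(\lambda^k)^+\|_q\quad\Longrightarrow\quad\psi_\varepsilon(x^k)>\mu_\varepsilon(x^k)\ge0. \tag{7}$$

Thus both algorithms reduce $\varepsilon$ exactly when $1/\varepsilon<\|(\lambda^k)^+\|_q$. By Lemma 2.1 a) this requires $1/\rho_j<K$, so it happens only finitely often in the whole run. On leaving Step 3 we have $\mu_\varepsilon(x^k)\ge0$.

*Line search.* Let $x\in D$ be any point with $d(x)\ne0$ and $\mu_\varepsilon(x)\ge0$. By (4), $R_\varepsilon(x)>0$ and $\psi_\varepsilon^\circ(x;d(x))<0$. Hence every sufficiently small $\tau\in\{1,\gamma,\gamma^2,\dots\}$ satisfies

$$\psi_\varepsilon(x+\tau\,d(x))-\psi_\varepsilon(x)<-\beta\,\tau^2R_\varepsilon(x). \tag{8}$$

Taking $x=x^k$ shows that Step 4 terminates and decreases $\psi_\varepsilon$.

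*Cluster points.* Suppose the run is infinite, and discard finitely many iterations so that $\varepsilon$ is constant. The values $\psi_\varepsilon(x^k)$ decrease and are bounded below, since $D$ is compact. Step 4 then forces

$$t_k^2\,R_\varepsilon(x^k)\to0. \tag{9}$$

Let $x^*$ be a cluster point. By continuity, $\mu_\varepsilon(x^*)\ge0$. Suppose $d(x^*)\ne0$. Then $R_\varepsilon(x^*)>0$, and (8) holds at $x^*$ for some trial step $\tau$, which we fix. Both sides of (8) are continuous in $x\in D$, so (8) holds with this same $\tau$ at every iterate close enough to $x^*$. Step 4 takes the largest acceptable trial step. Hence infinitely many $k$ satisfy $t_k\ge\tau$ and $R_\varepsilon(x^k)\ge R_\varepsilon(x^*)/2$, contradicting (9). Therefore $d(x^*)=0$, and $x^*$ solves (EP) by Lemma 2.1 c). □

## 4 Conclusions

The descent and convergence theorems of [6] have been proved under their original assumptions, with one argument for both algorithms. Several ingredients of the original proof are no longer needed in any form.

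| Ingredient of the proof in [6] | Why it is not needed |
|---|---|
| Local Lipschitz continuity of $\varphi$ [5], the mean value theorem for generalized gradients, and upper semicontinuity of $\psi_\varepsilon^\circ$ [7] | One trial step satisfies (8) near any cluster point that is not a solution |
| Convergent subsequences of multipliers and closedness of the multiplier map [9] | The inequality $\mu_\varepsilon\ge0$ passes to the limit |
| Exactness of the penalty [6, Lemma 2.2], which rests on [10] | The gradient inequality gives $\psi_\varepsilon>\mu_\varepsilon$ wherever $d\neq0$ |

The remaining facts that [6] takes from earlier work are proved above, and no novelty is claimed for their statements. They are the bound on the multipliers, the fixed point criterion, the continuity of $y$, and the estimates (5) and (6). These two estimates correspond to Theorem 2 (b) and to the proof of Lemma 4 in [5]. Their combination with (1) and with the inequality of Lemma 2.1 b) follows the proof of [6, Theorem 3.1], and the idea of comparing the penalty weight with the multipliers is already present in [8].

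Finally, implication (7) shows that the additional test $\psi_\varepsilon(x^k)\le0$ in Algorithm 2 can be deleted without changing any iterate. The two methods thus differ only in their line searches.
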